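# Matrices coupled in a tree. Eigenvalue correlations for a chain with Gaussian branches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complex hermitian $n\times n$ matrices are coupled along a tree, with arbitrary polynomial potentials on one path and quadratic potentials elsewhere. Every eigenvalue correlation function is obtained exactly, at distinct points, as the integral of one determinant against an explicit measure which does not depend on $n$. The theorem of Eynard and Mehta is the case without branches. For arbitrary polynomial potentials we also show that the chain is the only connected graph with determinantal correlations, and that on a graph with a branch point the eigenvalue density is not even a finite sum of determinants and Pfaffians of kernels.

## 1. Introduction

For one complex hermitian $n\times n$ matrix with density proportional to $\exp[-\mathrm{tr}\,V(A)]$, the correlation function of $k$ eigenvalues is a $k\times k$ determinant [1]. Take now a finite connected graph with such a matrix $A_v$ at each vertex, and the density proportional to

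$$\exp\Big[-\sum_v \mathrm{tr}\,V_v(A_v)+\sum_{uv}c_{uv}\,\mathrm{tr}\,A_uA_v\Big].\tag{1.1}$$

The second sum runs over the edges, and the $c_{uv}$ are real and non-zero. Each $V_v$ is a real polynomial of even degree at least two, with positive leading coefficient. We assume throughout that the exponent is at most $\mathrm{const}-\varepsilon\sum_v\mathrm{tr}\,A_v^2$ for some $\varepsilon>0$. For such potentials this only says that (1.1) is integrable.

Let $X_v=\mathrm{diag}(x_{v1},\dots,x_{vn})$ hold the eigenvalues of $A_v$, and let $\Delta$ be the Vandermonde determinant. The probability density of all the eigenvalues is

$$F\propto\Omega\,\prod_v\Delta(X_v)^2e^{-\mathrm{tr}\,V_v(X_v)},\qquad \Omega=\int\exp\Big[\sum_{uv}c_{uv}\,\mathrm{tr}\,W_uX_uW_u^\dagger W_vX_vW_v^\dagger\Big]\prod_v dW_v,\tag{1.2}$$

where $dW_v$ is the normalized Haar measure of the unitary group. Our subject is the correlation function of $k_v$ observed points at each vertex $v$,

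$$R=\int F\,\prod_v\Big[\frac{n!}{(n-k_v)!}\prod_{r>k_v}dx_{vr}\Big],\tag{1.3}$$

with $R=0$ if some $k_v>n$. It is real analytic, because giving bounded complex values to the observed points changes the exponent by at most $\mathrm{const}\,(1+\sum_v\|A_v\|)$.

On a tree, the Itzykson–Zuber integral [2] gives one determinant for each edge and leaves the factor $\Delta(X_v)^{2-\deg v}$ at each vertex. For a chain $F$ is thus a product of determinants, and Eynard and Mehta [3] proved that $R$ is a single determinant. Their theorem has since been given other proofs, Pfaffian analogues and versions for other couplings [4–7], and averages of characteristic polynomials have been computed for chains [8]. In all these works the matrices are linearly ordered. At a branch point the power of $\Delta$ is negative and the method fails. There the leading large $n$ behaviour has been studied [9], and so have the local statistics at weak coupling, which are those of independent matrices [10]. We know of no exact formula for (1.3) on a branching tree with a number of integrations independent of $n$.

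We give such a formula for every tree whose non-quadratic potentials lie on one path. Each branch is replaced by a superposition of factors $\det f(A)$, where $A$ is the matrix carrying the branch and $f$ is a rational function. These factors multiply at branch points, they are transported along an edge by a kernel independent of $n$, and on the path they merely change the weights of a chain. As consequences we obtain certain three-matrix correlations on graphs with closed paths, and the local limit of a strongly coupled Gaussian tree at the centre of the spectrum.

The ingredients for one edge come from earlier work. The double integral for the kernel of a fixed matrix plus a Gaussian one is due to Brézin and Hikami [11] and Johansson [12], and we write it with Lagrange polynomials as in [13]. Determinants for averages of ratios of characteristic polynomials are found in [14–16], and the Cauchy–Vandermonde device of lemma 2 is that of Kieburg and Guhr [15]. That these ratios obey a diffusion equation independent of $n$ is Guhr's observation [17]; the terms $b_{\alpha\beta}$ below correspond to the boundary terms of that approach [18]. What we add is a transport rule for observed eigenvalues and ratios together, in a form which can be iterated through branch points with absolute convergence, and the proof that a finite sum of determinants cannot do the same job. Section 2 contains the statements and section 3 the proofs.

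## 2. General correlation function

Let the graph be a tree, and let $1,\dots,p$ be a path, $p\ge1$, containing all vertices with non-quadratic potential. We call it the chain and put $c_j=c_{j,j+1}$. A vertex $v$ off the chain has a parent $v^-$, its neighbour in the direction of the chain.

Given its parent, a leaf with quadratic potential is a non-zero multiple of the parent, plus a scalar, plus a Gaussian matrix. Integrating it out adds a quadratic polynomial to the potential of the parent. Repeating this, we see that $A_1,\dots,A_p$ form a chain of the type (1.1), with potentials $U_j$ which differ from the $V_j$ by quadratic polynomials. After a scaling and a scalar shift of each matrix off the chain,

$$A_v=A_{v^-}+\sqrt{t_v}\,G_v,\qquad t_v>0,\tag{2.1}$$

where the $G_v$ have density proportional to $\exp(-\frac12\mathrm{tr}\,G^2)$ and are independent of each other and of the chain. We use this normalization from now on. Observed points are written $x_{jr}$ on the chain and $y_{vr}$ off it.

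By a rational function of degree $d\ge0$ we mean a list $f=(z_1,\dots,z_d;w_1,\dots,w_d)$ with the $z_a$ non-real. We put

$$f(x)=\prod_{a=1}^d\frac{x-w_a}{x-z_a},\qquad C(f)=\det\Big[\frac1{z_a-w_b}\Big]=\frac{\prod_{a<b}(z_a-z_b)(w_b-w_a)}{\prod_{a,b}(z_a-w_b)}.\tag{2.2}$$

Rational functions are multiplied by joining the lists. Empty determinants equal one.

**The determinant.** Let $P_\ell$ and $Q_\ell$, $1\le\ell\le n$, be two bases of the polynomials of degree less than $n$. Given rational functions $f_1,\dots,f_p$, put

$$E_{j,j+1}(x,x')=f_j(x)\,e^{-U_j(x)+c_jxx'},\qquad E_{ij}=\begin{cases}E_{i,i+1}*\cdots*E_{j-1,j},&i<j,\\0,&i\ge j,\end{cases}\tag{2.3}$$

where $*$ is integration over the shared real variable. Put also

$$P_{1\ell}=P_\ell,\quad P_{j\ell}=P_\ell*E_{1j}\ \ (j>1),\qquad Q_{p\ell}=f_pe^{-U_p}Q_\ell,\quad Q_{i\ell}=E_{ip}*Q_{p\ell}\ \ (i<p).$$

The matrix $M_{\ell\ell'}=\int P_{j\ell}Q_{j\ell'}\,dx$ does not depend on $j$. When all $f_j=1$, its determinant is a non-zero multiple of the partition function of the chain. We may therefore choose the bases once and for all so that $M$ is the unit matrix in that case. Define

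$$D(f_1,\dots,f_p)=\det\begin{bmatrix}M_{\ell\ell'}&P_{j\ell}(x_{js})\\-Q_{i\ell'}(x_{ir})&-E_{ij}(x_{ir},x_{js})\end{bmatrix}.\tag{2.4}$$

The rows are labelled by $\ell$ and the pairs $ir$, and the columns by $\ell'$ and the pairs $js$, so the order is $n+k_1+\dots+k_p$. We also need two kernels, both formed with all $f_j=1$:

$$K_{ij}(x,x')=\sum_\ell Q_{i\ell}(x)P_{j\ell}(x')-E_{ij}(x,x'),\qquad N_j(z,x')=\frac{\delta_{1j}}{z-x'}-\int\frac{K_{1j}(x,x')}{z-x}\,dx.\tag{2.5}$$

Up to a conjugation $K_{ij}$ is the kernel of [3]. For $j=1$ it is a polynomial in $x'$, so $x'$ may be complex.

**The measure.** Assign to the observed points $y_{vr}$ pairwise distinct heights $h_{vr}>0$, otherwise arbitrary. Fix $v$ off the chain and drop the index $v$ from $t_v,k_v,y_{vr},h_{vr}$. Let $f$ have degree $d$, and extend its lists by $z_{d+r}=w_{d+r}=y_r$ for $1\le r\le k$. Write

$$g_t(\zeta)=\frac{e^{-\zeta^2/2t}}{\sqrt{2\pi t}},\qquad e_t(\zeta)=\frac{e^{-|\zeta|^2/2t}}{\zeta}.$$

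For $1\le\beta\le d+k$, let $\mu_\beta$ be the law of $w_\beta+i\sqrt t\,\xi$, with $\xi$ a standard real Gaussian variable. For $1\le\alpha\le d+k$, define

$$\begin{aligned}
\alpha\le d:&\quad\lambda_\alpha(dz')=g_t(z'-z_\alpha)\,dz'\ \text{ on }z_\alpha+\mathbb R,&& b_{\alpha\beta}=e_t(z_\alpha-w_\beta),\\
\alpha=d+r:&\quad\lambda_\alpha(dz')=g_t(z'-y_r)\frac{dz'}{2\pi i}\ \text{ on }\Gamma_r,&& b_{\alpha\beta}=\frac{e_t(y_r-w_\beta)}{\pi}\sin\frac{h_r(y_r-w_\beta)}t .
\end{aligned}\tag{2.6}$$

Here $\Gamma_r$ is the clockwise boundary of the strip $|\mathrm{Im}\,z'|<h_r$, and the last expression equals $h_r/\pi t$ when $w_\beta=y_r$. The edge from $v$ to its parent carries the complex measure $T_v(f;df')$ on rational functions defined by

$$\int\Phi(f')\,T_v(f;df')=\frac1{C(f)}\sum_{I,J}(-1)^{\Sigma I+\Sigma J}\det[b_{\alpha\beta}]_{\alpha\notin I,\,\beta\notin J}\int C(f')\,\Phi(f')\prod_{\alpha\in I}\lambda_\alpha(dz'_\alpha)\prod_{\beta\in J}\mu_\beta(dw'_\beta).\tag{2.7}$$

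The sum runs over subsets $I,J$ of $\{1,\dots,d+k\}$ of equal size, and $\Sigma I$ is the sum of the elements of $I$. On the right, $f'$ has the poles $z'_\alpha$, $\alpha\in I$, and the zeros $w'_\beta$, $\beta\in J$, listed by increasing index.

Let $\bigstar$ denote the convolution of measures with respect to the multiplication of rational functions. Starting from the leaves, define for every vertex $v$

$$\nu_v=\mathop{\bigstar}_{u:\ u^-=v}\ \int\nu_u(df)\,T_u(f;\cdot).\tag{2.8}$$

An empty convolution is the unit mass at $f=1$. These measures depend only on the shape of the branches and on the numbers $t_v,y_{vr},h_{vr}$. They involve neither $n$ nor the potentials $U_j$.

**Theorem 1.** *Let the graph be a tree whose potentials are quadratic off the chain $1,\dots,p$, normalized as in (2.1). Let the points $y_{vr}$ be pairwise distinct. Then for every $n$*

$$R=\int D(f_1,\dots,f_p)\,\nu_1(df_1)\cdots\nu_p(df_p).\tag{2.9}$$

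*The right-hand side is a finite sum of absolutely convergent integrals of dimension at most $2\sum_vk_v\,\mathrm{dist}(v,\mathrm{chain})$. If all branches are attached to the vertex $1$, then only $f_1=f$ differs from $1$, and*

$$D(f,1,\dots,1)=\frac1{C(f)}\det\begin{bmatrix}N_1(z_a,w_b)&N_j(z_a,x_{js})\\K_{i1}(x_{ir},w_b)&K_{ij}(x_{ir},x_{js})\end{bmatrix}.\tag{2.10}$$

*The order of this determinant is at most the number of observed points.*

Coinciding points are reached by continuity of $R$. Without branches we have $f=1$, and (2.9) becomes $R=\det[K_{ij}(x_{ir},x_{js})]$, the theorem of [3]. Eq. (2.10) applies to every tree with at most one non-quadratic potential, since we may then take $p=1$.

For example, take a star whose centre has any potential, and observe one point $y_a$ on each of its Gaussian leaves. Then

$$R=\sum_I\ \prod_{a\notin I}\frac{h_a}{\pi t_a}\int\frac{\det[N_1(z_a,w_b)]_{a,b\in I}}{\det[1/(z_a-w_b)]_{a,b\in I}}\ \prod_{a\in I}\frac{\lambda_a(dz_a)\,\mu_a(dw_a)}{z_a-w_a},$$

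where $I$ runs over the sets of leaves, and $\lambda_a,\mu_a$ are the measures belonging to $y_a$.

The first consequence concerns graphs with closed paths, such as a closed chain of any length.

**Corollary 1.** *Take any connected graph with positive couplings, and three of its vertices, labelled $1,2,3$. Suppose that all potentials other than $V_1$ and $V_2$ are quadratic. Then the joint correlation functions of $A_1,A_2,A_3$ are given by (2.9), either for a chain or for a star with three leaves and an unobserved centre.*

The parameters of the star are found in the proof. The second consequence concerns the strong coupling regime, studied for chains in [19], in which neighbouring spectra stay correlated on the scale of the level spacing.

**Corollary 2.** *Let $p=1$ and $U_1(x)=\pi^2x^2/2n$, so that the mean spacing at the origin tends to one. Let $k_1=0$, and fix the tree, the $t_v$ and pairwise distinct points $y_{vr}$. Then, with $\sigma_a=\mathrm{sign}\,\mathrm{Im}\,z_a$,*

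$$\lim_{n\to\infty}R=\int\frac1{C(f)}\det\Big[\frac{e^{i\pi\sigma_a(z_a-w_b)}}{z_a-w_b}\Big]\,\nu_1(df).\tag{2.11}$$

Finally we show that the integration in (2.9) cannot be avoided. A point $\xi$ will mean a real number together with a vertex. The correlations are called determinantal if there is a measurable complex kernel $K$ such that, for all values of the $k_v$, $R=\det[K(\xi_\alpha,\xi_\beta)]$ almost everywhere, the $\xi_\alpha$ being the observed points.

**Theorem 2.** *Consider (1.1) on any connected graph, with any potentials allowed there and any $n\ge1$.*

*(a) If some vertex has three or more neighbours, then $F$ is not almost everywhere equal to a finite linear combination of determinants $\det[K(\xi_\alpha,\xi_\beta)]$ and Pfaffians $\mathrm{Pf}[K(\xi_\alpha,\xi_\beta)]$. Here the $\xi_\alpha$ run over all the eigenvalues, and each term has its own measurable kernel, scalar for a determinant and $2\times2$ for a Pfaffian.*

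*(b) The correlations are determinantal if and only if the graph is an open chain.*

## 3. Proofs

Theorem 1 rests on the first three of the following lemmas, and theorem 2 on the fourth. To insert a function in a correlation function means to multiply the density in (1.3) by it, without changing the normalization. In lemmas 2 and 3 the poles and zeros of $f$ are all distinct.

**Lemma 1.** *The correlation function of the chain with $\prod_j\det f_j(A_j)$ inserted equals $D(f_1,\dots,f_p)$.*

**Lemma 2.** *The correlation function of the chain with $\det f(A_1)$ inserted equals the right-hand side of (2.10). For $p=1$ this remains true for any density $\frac1{n!}\det[P_\ell(x_r)]\det[Q_{1\ell}(x_r)]$, where the $Q_{1\ell}$ are continuous, rapidly decreasing and satisfy $\int P_\ell Q_{1\ell'}=\delta_{\ell\ell'}$.*

**Lemma 3.** *Let $A$ be a fixed hermitian matrix with distinct eigenvalues, and let $B=A+\sqrt{t_v}\,G_v$. The correlation function of $B$ at $y_{v1},\dots,y_{vk_v}$ with $\det f(B)$ inserted equals*

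$$\int\det f'(A)\;T_v(f;df').\tag{3.1}$$

**Lemma 4.** *On any graph, let $o$ be a vertex and let $1,\dots,e$ be some of its neighbours. Fix all eigenvalues except $x=x_{on}$ and $x_{1n},\dots,x_{en}$, with distinct values at each vertex. For $i\le e$ let $x_{in}$ range over a set of $q$ values such that $c_{oi}x_{in}>c_{oi}x_{ir}$ for all $r<n$. Suppose that the $q^e$ sums $\sum_{i\le e}c_{oi}x_{in}$ are distinct. Then the $q^e$ functions $x\mapsto F$ so obtained are linearly independent.*

We recall two classical identities. The first is Andréief's formula, valid for any measure $m$ when the integrals converge absolutely:

$$\frac1{n!}\int\det[\phi_\ell(x_r)]\det[\psi_\ell(x_r)]\prod_rm(dx_r)=\det\Big[\int\phi_\ell\psi_{\ell'}\,dm\Big].\tag{3.2}$$

For the second, let $a_1,\dots,a_n$ be distinct, let $\chi(w)=\prod_\ell(w-a_\ell)$, and let $L_\ell$ be the Lagrange polynomials of these nodes. Then

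$$\sum_\ell\frac{L_\ell(w)}{z-a_\ell}=\frac1{z-w}\Big(1-\frac{\chi(w)}{\chi(z)}\Big),\tag{3.3}$$

since both sides are polynomials in $w$ of degree less than $n$ which agree at the nodes.

**Proof of lemma 1.** This is a known argument for the chain [4–6]. By [2], the density with the insertion is

$$(n!)^{-p}\det[P_\ell(x_{1r})]\ \prod_{j<p}\det[E_{j,j+1}(x_{jr},x_{j+1,s})]\ \det[Q_{p\ell}(x_{pr})].\tag{3.4}$$

The constant is fixed by (3.2) and our choice of bases. Integrate all variables, using at the vertex $j$ the measure $dx+\sum_{r\le k_j}\epsilon_{jr}\delta_{x_{jr}}$. The result is a polynomial in the $\epsilon_{jr}$, and the required correlation function is the coefficient of $\prod\epsilon_{jr}$.

Write the blocks of (2.4) as $M,\mathbf P,-\mathbf Q,-\mathbf E$, and let $\epsilon$ be the diagonal matrix of the $\epsilon_{jr}$. Applying (3.2) $p$ times, we find that the polynomial is the determinant of

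$$M+\mathbf P\epsilon\mathbf Q+\mathbf P\epsilon\mathbf E\epsilon\mathbf Q+\cdots=M+\mathbf P\epsilon(1-\mathbf E\epsilon)^{-1}\mathbf Q.$$

The terms are arranged by the number of vertices at which an atom is used. Since $\mathbf E$ is strictly triangular, $\det(1-\mathbf E\epsilon)=1$, and the polynomial equals

$$\det\begin{bmatrix}M&\mathbf P\epsilon\\-\mathbf Q&1-\mathbf E\epsilon\end{bmatrix}.$$

Each $\epsilon_{jr}$ occurs in one column only, so the coefficient of their product is (2.4). ∎

**Proof of lemma 2.** Here all kernels are formed with $f_j=1$. Put $\phi_a(x)=1/(z_a-x)$. A Schur complement and (3.3), with the nodes $x_{11},\dots,x_{1n}$, give

$$\det\begin{bmatrix}\phi_a(w_b)&\phi_a(x_{1r})\\P_\ell(w_b)&P_\ell(x_{1r})\end{bmatrix}=\det[P_\ell(x_{1r})]\,\det\Big[\frac{\chi(w_b)}{\chi(z_a)(z_a-w_b)}\Big]=C(f)\,\det[P_\ell(x_{1r})]\prod_rf(x_{1r}).$$

Inserting $C(f)\det f(A_1)$ thus replaces the first determinant of (3.4) by the determinant on the left. Its first $d$ columns contain no integration variable. A Laplace expansion along them shows that they pass unchanged through (3.2). The computation of lemma 1 now yields

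$$\det\begin{bmatrix}\phi_a(w_b)&\int\phi_aQ_{1\ell'}&\phi_{ja}(x_{js})\\P_\ell(w_b)&\delta_{\ell\ell'}&P_{j\ell}(x_{js})\\0&-Q_{i\ell'}(x_{ir})&-E_{ij}(x_{ir},x_{js})\end{bmatrix},$$

where $\phi_{1a}=\phi_a$ and $\phi_{ja}=\phi_a*E_{1j}$ for $j>1$. By (2.5), the Schur complement of the central unit block is the matrix in (2.10). For $p=1$ we used no property of the $Q_{1\ell}$ beyond those stated. ∎

**Proof of lemma 3.** Drop the index $v$. Let $a_\ell$ be the eigenvalues of $A$, with $\chi$ and $L_\ell$ as in (3.3). By [2], the eigenvalues $Y=(Y_1,\dots,Y_n)$ of $B$ have the density

$$\frac1{n!}\,\frac{\Delta(Y)}{\Delta(a)}\det[g_t(Y_r-a_\ell)].\tag{3.5}$$

We have $\Delta(Y)/\Delta(a)=\det[L_\ell(Y_r)]$. On polynomials of degree less than $n$, the map $L\mapsto\langle L(\cdot+i\sqrt t\,\xi)\rangle$ is unitriangular, and it is inverse to convolution with $g_t$. Hence (3.5) has the form required in lemma 2, with

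$$P_\ell(w)=\langle L_\ell(w+i\sqrt t\,\xi)\rangle,\qquad Q_{1\ell}(y)=g_t(y-a_\ell).$$

The quantity we want is therefore $C(f)^{-1}\det[S_{\alpha\beta}]$, with $1\le\alpha,\beta\le d+k$. Here $S_{\alpha\beta}=N_1(z_\alpha,w_\beta)$ for $\alpha\le d$, and $S_{d+r,\beta}=K_{11}(y_r,w_\beta)$. We claim that in both cases

$$S_{\alpha\beta}=b_{\alpha\beta}+\iint\frac{\chi(w')}{\chi(z')}\,\frac{\lambda_\alpha(dz')\,\mu_\beta(dw')}{z'-w'}.\tag{3.6}$$

Since $z'$ moves horizontally and $w'$ vertically, $z'-w'$ is a coordinate in a plane, where $1/|z'-w'|$ is locally integrable. The densities are Gaussian in the displacements from $z_\alpha$ and $w_\beta$. So for each $\kappa$ there is a $\kappa'$, depending also on $t$ and the heights, such that

$$\iint e^{\kappa(|z'|^{3/2}+|w'|^{3/2})}\,\frac{|\lambda_\alpha|(dz')\,\mu_\beta(dw')}{|z'-w'|}\le\kappa'e^{\kappa'(|z_\alpha|^{3/2}+|w_\beta|^{3/2})}.\tag{3.7}$$

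As $|\chi(z')|\ge|\mathrm{Im}\,z'|^n$, all the integrals which follow converge absolutely.

Let $\alpha\le d$ and $\zeta=z_\alpha-w_\beta$. From (2.5),

$$S_{\alpha\beta}=\frac1\zeta-\iint\sum_\ell\frac{L_\ell(w')}{z'-a_\ell}\,\lambda_\alpha(dz')\,\mu_\beta(dw').$$

Substitute (3.3). The variable $z'-w'$ is a rotation invariant Gaussian centred at $\zeta$. The mean of its reciprocal over a circle around $\zeta$ is $1/\zeta$ if the radius is less than $|\zeta|$, and $0$ if it is greater. Hence

$$\iint\frac{\lambda_\alpha(dz')\,\mu_\beta(dw')}{z'-w'}=\frac{1-e^{-|\zeta|^2/2t}}{\zeta},$$

which gives (3.6).

Let now $\alpha=d+r$ and $\zeta=y_r-w_\beta$. By the residue theorem, $\Gamma_r$ being clockwise,

$$S_{\alpha\beta}=\sum_\ell g_t(y_r-a_\ell)P_\ell(w_\beta)=-\iint\sum_\ell\frac{L_\ell(w')}{z'-a_\ell}\,\lambda_\alpha(dz')\,\mu_\beta(dw').$$

Substitute (3.3) again. In the term without $\chi$, the $z'$ integral gives $g_t(y_r-w')$ if $|\mathrm{Im}\,w'|<h_r$, and $0$ if $|\mathrm{Im}\,w'|>h_r$. With $s=\mathrm{Im}\,w'$, this term is

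$$\int_{-h_r}^{h_r}g_t(s-\mathrm{Im}\,w_\beta)\,g_t(y_r-\mathrm{Re}\,w_\beta-is)\,ds=\frac{e^{-|\zeta|^2/2t}}{2\pi t}\int_{-h_r}^{h_r}e^{is\zeta/t}\,ds=b_{\alpha\beta}.$$

This proves (3.6).

Expand the determinant of the sum (3.6) in complementary minors. In the minor $(I,J)$ of the second matrix, use one variable $z'_\alpha$ for each row and one variable $w'_\beta$ for each column. The integrand is then

$$\det\Big[\frac{\chi(w'_\beta)}{\chi(z'_\alpha)(z'_\alpha-w'_\beta)}\Big]_{\alpha\in I,\,\beta\in J}=C(f')\det f'(A).$$

Comparison with (2.7) gives (3.1). ∎

**Proof of lemma 4.** The factors of (1.2) other than $\Omega$ contribute the same function of $x$ in every case, up to a non-zero constant. Let $\psi$ be the last column of $W_o$. As a function of $x$, $\Omega$ is the integral over a compact group of a positive continuous function times

$$\exp\Big[x\sum_{v\sim o}c_{ov}\,\psi^\dagger W_vX_vW_v^\dagger\psi\Big].$$

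The $W_v$ can be chosen separately to maximize each term. Therefore

$$\lim_{x\to+\infty}\frac{\log\Omega}{x}=\sum_{v\sim o}\max_r(c_{ov}x_{vr})=\sum_{i\le e}c_{oi}x_{in}+\mathrm{const}.$$

Functions with distinct exponential growth rates are linearly independent. ∎

**Proof of theorem 1.** Let $\|f\|$ be the largest modulus of a pole or zero of $f$. We first show, by induction from the leaves, that

$$\int e^{\kappa\|f\|^{3/2}}\,|\nu_v|(df)<\infty\qquad\text{for every }\kappa.\tag{3.8}$$

In (2.7) an existing pole keeps its imaginary part and an existing zero keeps its real part. Each observed point creates at most one pole and one zero. So the poles of $f$ lie on lines $\mathrm{Im}\,z=\pm h_{ur}$, with different labels $ur$ for different poles. Likewise the zeros lie on different lines $\mathrm{Re}\,w=y_{ur}$. Thus $|z_a-z_b|$ and $|w_a-w_b|$ are bounded below for $a\ne b$, and a pole meets a zero only on a null set.

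The only unbounded entries $b_{\alpha\beta}$ are those with $\alpha,\beta\le d$. Their denominators $z_\alpha-w_\beta$ cancel against the numerator of $1/C(f)$. Hence the coefficient of each integral in (2.7) is bounded by a polynomial in $\|f\|$. Expanding $C(f')$ over permutations and applying (3.7), we see that $T_u$ preserves the property (3.8). Convolution preserves it too, and (3.8) follows. These estimates hold for each term separately, with absolute values inside all the integrals.

For every hermitian $A$ we have

$$|\det f(A)|\le\prod_a\Big(1+\frac{|z_a-w_a|}{|\mathrm{Im}\,z_a|}\Big)^n.$$

Together with (3.8), this allows us to exchange integrals over $f$ with integrals over eigenvalues.

By (2.1), $F$ is the density of the chain times one factor (3.5) for each vertex off the chain. Let $Z_v(A)$ be the correlation function of the observed points on the branches hanging from $v$, the vertex $v$ itself excluded, given that $A_v$ has the spectrum of $A$. It is a product over the children $u$ of $v$. The factor belonging to $u$ is the correlation function of $B=A+\sqrt{t_u}\,G_u$ at the points $y_{ur}$, with $Z_u(B)$ inserted. By lemma 3, the identity $\det(ff')(A)=\det f(A)\det f'(A)$ and induction,

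$$Z_v(A)=\int\det f(A)\,\nu_v(df)$$

whenever $A$ has distinct eigenvalues. Other spectra do not contribute, as the density vanishes there.

Finally, $R$ is the correlation function of the chain with $\prod_jZ_j(A_j)$ inserted. Lemma 1 gives (2.9), and lemma 2 gives (2.10). Each observed point accounts for at most two integration variables on each edge between its vertex and the chain, which gives the bound on the dimension. ∎

**Proof of corollary 1.** Integrate out all matrices except $A_1,A_2,A_3$. Their quadratic form has a positive definite matrix $\Lambda$ with non-positive off-diagonal entries. So $(\Lambda^{-1})_{uv}\ge0$, with strict inequality when $u$ and $v$ are connected through integrated vertices. The three remaining potentials change by quadratic polynomials, and the couplings become

$$c'_{ij}=c_{ij}+\sum_{u,v}c_{iu}(\Lambda^{-1})_{uv}c_{vj}\ge0,$$

where absent edges count as zero. The new graph is connected. If one $c'_{ij}$ vanishes, it is a chain.

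Otherwise put $\gamma_1=(c'_{12}c'_{13}/c'_{23})^{1/2}$, and similarly $\gamma_2,\gamma_3$, so that $\gamma_i\gamma_j=c'_{ij}$. Introduce a new matrix $A_0$ and multiply the density by

$$\exp\Big[-\tfrac12\mathrm{tr}\Big(A_0-\sum_i\gamma_iA_i\Big)^2\Big].$$

This does not alter the law of $A_1,A_2,A_3$. It cancels the three couplings, adds $\gamma_i^2x^2/2$ to the potential of $A_i$, and couples $A_i$ to $A_0$ with strength $\gamma_i$. Theorem 1 applies with the chain $1,0,2$ and the leaf $3$. ∎

**Proof of corollary 2.** Put $\varphi_n(z,w)=(z-w)N_1(z,w)$. By lemma 2 this is the mean of $\det f(A_1)$ for $f=(z;w)$. Take $P_\ell=Q_\ell$ orthonormal for the weight $e^{-U_1}$, and let $\rho_n(x)=K_{11}(x,x)$. By (3.2) and the inequality $\det H\le e^{\mathrm{tr}(H-1)}$ for positive $H$,

$$|\varphi_n(z,w)|\le\exp\int(|f(x)|-1)\,\rho_n(x)\,dx.$$

With $\eta=(z-w)/(x-z)$ we have $|f|-1=|1+\eta|-1\le\mathrm{Re}\,\eta+2|\eta|^{3/2}$.

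Götze and Tikhomirov [20] proved that the mean number of eigenvalues of the Gaussian unitary ensemble below $x$ differs from its semicircle value by $O(1)$, uniformly in $x$ and $n$. Our semicircle has height one, so its Stieltjes transform is bounded by $\pi$. An integration by parts then shows that $\int\rho_n(x)(x-z)^{-1}dx$ and $\int\rho_n(x)|x-z|^{-3/2}dx$ are bounded uniformly in $n$ and in $|\mathrm{Im}\,z|\ge h>0$. For such $z$,

$$|\varphi_n(z,w)|\le\exp\big[\kappa(1+|z-w|^{3/2})\big],\tag{3.9}$$

with $\kappa$ depending only on $h$.

For real $w$, $K_{11}(x,w)$ tends to $\sin\pi(x-w)/\pi(x-w)$, the classical limit of the Hermite kernel. Its squared $L^2(dx)$ norm is at most $e^{U_1(w)}\rho_n(w)$, so the convergence is also weak in $L^2$. Hence, with $\sigma=\mathrm{sign}\,\mathrm{Im}\,z$,

$$\varphi_n(z,w)\to1-(z-w)\int\frac{\sin\pi(x-w)}{\pi(x-w)}\frac{dx}{z-x}=e^{i\pi\sigma(z-w)}.$$

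By (3.9) and Vitali's theorem this extends to complex $w$. Now $D(f)=C(f)^{-1}\det[\varphi_n(z_a,w_b)/(z_a-w_b)]$, and the denominators $z_a-w_b$ cancel as before. Since $\nu_1$ does not depend on $n$, Eqs. (3.8), (3.9) and dominated convergence give (2.11). ∎

**Proof of theorem 2.** (a) Suppose that such a representation exists. Apply lemma 4 with $e=3$, drawing all its data from an absolutely continuous law which respects the stated inequalities. By Fubini's theorem, almost surely the representation holds for almost every $x$ in all $q^3$ cases.

A term in the expansion of a determinant depends on $x$ only through $K(x,x)$ or a product $K(x,\xi)K(\xi',x)$. A term of a Pfaffian depends on $x$ only through one entry of $K(x,x)$, or a product of an entry of $K(x,\xi)$ and an entry of $K(x,\xi')$. The points $\xi,\xi'$ come from a set of size $3q+O(1)$. So $q^3$ independent functions lie in a space of dimension $O(q^2)$, which is impossible for large $q$.

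(b) An open chain is determinantal by lemma 1 with all $f_j=1$. By (a), it remains to exclude a closed chain with at least three vertices. Suppose that it has a kernel $K$, and let $o$ be a vertex with neighbours $1,2$. We write $R(\cdot)$ for the correlation function of a set of points. Choose

- a set $\Xi$ consisting of $n-1$ points at each vertex;
- one further point at each vertex other than $o,1,2$;
- $q$ further points at each of $1$ and $2$, as in lemma 4;
- a dense sequence $\mathcal X$ of further points at $o$.

Draw them at random with absolutely continuous finite-dimensional laws. Almost surely the determinantal formula holds for every finite subset.

Replace $K$ by its Schur complement with respect to $\Xi$, and divide the row of each $x\in\mathcal X$ by its diagonal entry $R(\Xi,x)/R(\Xi)>0$. For a set $\Theta$ of further points away from $o$, the principal minor on $\{x\}\cup\Theta$ is now $R(\Xi,x,\Theta)/R(\Xi,x)$. Every principal minor containing two points of $\mathcal X$ vanishes, as $A_o$ has only $n$ eigenvalues.

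In particular $K(x,x')K(x',x)=1$ on $\mathcal X$. By a diagonal conjugation we arrange that $K(x_0,x)=K(x,x_0)=1$ for one $x_0\in\mathcal X$ and all $x\in\mathcal X$. The minors of order three then give $(K(x,x')-1)(K(x',x)-1)=0$. Hence $K=1$ on $\mathcal X\times\mathcal X$.

Let $\Theta$ contain one further point at each vertex other than $o$, with $a$ at $1$ and $b$ at $2$. By lemma 4 and the density of $\mathcal X$, the $q^2$ minors on $\{x\}\cup\Theta$ are independent functions of $x\in\mathcal X$. Apart from the products $K(x,a)K(b,x)$ and $K(x,b)K(a,x)$, only $O(q)$ functions of $x$ occur in their expansions. For large $q$, one of these products must therefore have two non-constant factors, say $K(x,a)K(b,x)$. Given two non-constant functions on a set, there is a pair of points at which both take different values. Fix such a pair $x,x'$, and this $\Theta$.

On $\Theta\cup\{x'\}$ consider the Schur complement

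$$K'(\xi,\xi')=K(\xi,\xi')-K(\xi,x)K(x,\xi').$$

We have $K'(x',a)\ne0$ and $K'(b,x')\ne0$, while all principal minors of $K'$ containing $x'$ vanish. Draw an arrow $\xi\to\xi'$ when $K'(\xi,\xi')\ne0$. No directed cycle passes through $x'$. Indeed, a shortest one has no arrow that skips forward along it, so it would give the only non-zero term of the principal minor on its points.

It follows that $b$ cannot be reached from $a$ inside $\Theta$. Let $\Theta'$ consist of $a$ and the points that can be so reached, and let $\Theta''$ be the rest of $\Theta$. Then $K'$ is block triangular on $\Theta$, so

$$R(\Xi,x,\Theta)\,R(\Xi,x)=R(\Xi,x,\Theta')\,R(\Xi,x,\Theta'').\tag{3.10}$$

There were only countably many choices for $x,a,b$ and the division of $\Theta$. So for one fixed division of the vertices other than $o$ into two non-empty classes, (3.10) holds on a set of positive Lebesgue measure. By analyticity it holds everywhere.

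A closed chain stays connected when $o$ is removed, so some edge $uv$ joins the two classes. Eqs. (3.10) and (1.2) give $\partial^2\log\Omega/\partial x_{un}\partial x_{vn}=0$ identically. But near the origin

$$\Omega=1+\frac1n\sum_{u'v'}c_{u'v'}\,\mathrm{tr}X_{u'}\,\mathrm{tr}X_{v'}+\text{terms of degree at least four}.$$

At the origin this derivative is therefore $c_{uv}/n\ne0$, a contradiction. ∎

## 4. Conclusion

Among the connected models (1.1), only the open chain has determinantal correlations. When Gaussian trees are attached to a chain with arbitrary polynomial potentials, the determinant is replaced by its integral against a measure that is the same for all $n$ and all $U_j$. This is why the limit (2.11) needs only the asymptotics of one averaged ratio of characteristic polynomials. Our formula does not cover trees whose non-quadratic potentials fail to lie on one path, and for graphs with closed paths we have obtained only the correlations of corollary 1.
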